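\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pois}{\mathrm{Pois}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{The Critical Radius of Local Algorithms for Block Models\\ with Scarce Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel and Xu (2015) conjectured, and Yu and Polyanskiy (2022) proved, that local algorithms are optimal in the binary symmetric block model when every vertex has a noisy label. Mossel and Xu also asked what local algorithms can do when few vertices are labeled, when there are more communities, and when the communities have different sizes.

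We determine how far a local algorithm must look when a fraction $n^{-\gamma}$ of the $n$ vertices have noisy labels. Let $d$ be the common expected degree and $\theta$ the modulus of the second eigenvalue of the model. Assume $d\theta^2>1$ and put $\kappa=\log(\theta^{-2})/\log(d\theta^2)$. For neighborhoods of radius $c\log_d n$ with $c<1$, we prove the following.
\begin{itemize}
\item In every symmetric model, with any number of communities, the neighborhood of a vertex becomes informative about its label at $c=\gamma+\kappa\min\{\gamma,1-\gamma\}$.
\item With two symmetric communities, the best local accuracy jumps at this point from $1/2$ to that of the best global estimator.
\item With two communities of different sizes, the threshold is $c=(1+\kappa)\min\{\gamma,1/2\}$.
\end{itemize}
The Galton--Watson tree, on which belief propagation is exact, predicts the threshold $(1+\kappa)\gamma$. This is correct when there are at least $\sqrt n$ labels. With polynomially fewer labels and $d\theta^4>1$ it is wrong, because cycles in the neighborhood allow inference at a strictly smaller radius. The lower bounds hold without computational restrictions and come from a multiscale form of information percolation.
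\end{abstract}

\section{Introduction}

This paper is about the \emph{radius} that a local algorithm needs for \emph{community detection}. We find this radius to first order when labels are polynomially scarce, and we show that the usual reduction to trees can give the wrong answer.

\subsection{Local algorithms}

An $r$-local algorithm makes its decision at a vertex after seeing the ball of radius $r$ around it. Up to one round, $r$ is the running time in Linial's model of distributed computing~\cite{Linial}. For constant $r$ these algorithms are central to the theory of sparse graph limits~\cite{HLS}, and they are known to be suboptimal for some optimization problems on random graphs~\cite{GS}.

Their analysis on random graphs usually starts by replacing the ball with a tree. In a graph of average degree $d$ this is legitimate up to radius about $\frac12\log_d n$. The ball remains a vanishing part of the graph up to radius about $\log_d n$. Between these two radii it contains polynomially many cycles. This is the range in which new behavior appears.

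\subsection{Community detection in sparse graphs}

In the sparse stochastic block model, vertices have hidden labels, and edges appear independently with probabilities of order $1/n$ that depend on the labels. Decelle et al.~\cite{DKMZ} predicted that efficient detection is governed by the Kesten--Stigum condition $d\theta^2>1$~\cite{KS}. For two symmetric communities this condition is necessary and sufficient~\cite{MNS15,MNS18,Mas}, and it is sufficient in general~\cite{BLM,AS18}. These algorithms use the whole graph. When all communities have the same expected degree, an unlabeled ball of constant radius says asymptotically nothing about its center.

\subsection{Community detection with scarce side information}

Side information removes this obstacle. Kanade, Mossel and Schramm~\cite{KMS} studied revealed labels. Mossel and Xu~\cite{MX} gave every vertex a noisy label and proved that local belief propagation (BP) is optimal for two symmetric communities in three regimes. Yu and Polyanskiy~\cite{YP} extended this to all parameters. Gu and Polyanskiy~\cite{GP} obtained both positive and negative results for more communities. In these optimality results the labeled fraction and the radius are fixed as $n\to\infty$.

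Mossel and Xu close their list of open problems with three directions: few labels, several communities, and unequal communities. With a vanishing fraction of labels the radius has to grow, which leads to the following question.

\medskip
\emph{If only $n^{1-\gamma}$ vertices are labeled, how large a neighborhood is needed to classify a vertex, and can such a neighborhood be as good as the whole graph?}
\medskip

On a tree the answer is governed by the second eigenvalue, as in the work of Evans et al.~\cite{EKPS} and Janson and Mossel~\cite{JM}: one needs $n^{-\gamma}(d\theta^2)^r\gg1$. We show that on the graph a smaller radius can suffice, and we prove matching lower bounds.

Our methods have several precedents. Counting edges between the boundaries of two neighborhoods is the sphere comparison idea of Abbe and Sandon~\cite{AS15}. Cycles also drive algorithms that are charged per query; see Chiplunkar et al.~\cite{CKKMP} and the recent preprint of Wan and Xu~\cite{WX}. We claim no novelty for the quantity $d\theta^4$ itself. Projecting a few labels onto leading eigenvectors goes back to Belkin and Niyogi~\cite{BN}, and finishing with BP follows Mossel, Neeman and Sly~\cite{MNS16}. Our lower bound builds on the information percolation method of Polyanskiy and Wu~\cite{PW} and Abbe and Boix-Adser\`a~\cite{AB}. Applied edge by edge, that method in general loses a constant factor per edge, which changes the critical radius. We apply it on a bounded number of scales instead.

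\section{Model and main results}

\subsection{Model}

Fix a positive probability vector $\pi$ on $[q]$ and a symmetric matrix $Q$ with positive entries such that $\sum_j\pi_jQ_{ij}=d>1$ for every $i$. The $n$ vertices receive independent labels $\sigma_v\sim\pi$. Given the labels, each pair $xy$ is an edge of $G$ independently with probability $Q_{\sigma_x\sigma_y}/n$.

The matrix $K_{ij}=\pi_jQ_{ij}/d$ is a reversible Markov kernel. Let $1,f_1,\dots,f_{q-1}$ be an orthonormal eigenbasis in $L^2(\pi)$, with $Kf_i=\theta_if_i$ and $\theta:=|\theta_1|=\max_i|\theta_i|<1$. Then
\begin{equation}\label{eq:Q}
Q_{jl}=d\Big(1+\sum_{i=1}^{q-1}\theta_if_i(j)f_i(l)\Big).
\end{equation}
The model is \emph{symmetric} if the permutations of $[q]$ that preserve $\pi$ and $Q$ act transitively. This includes $q$ equal communities with $Q_{ii}=a$ and $Q_{ij}=b$ for $i\ne j$. For $q=2$ this is the model of~\cite{MX}, with $d=(a+b)/2$ and $\theta=|a-b|/(a+b)$.

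Fix $\alpha\in(0,1/2)$ and $\gamma\in(0,1]$, and let $\epsilon=n^{-\gamma}$. Each vertex independently receives a noisy label $\tilde\sigma_v$ with probability $\epsilon$; otherwise $\tilde\sigma_v=*$. A noisy label has law $(1-2\alpha)\delta_{\sigma_v}+2\alpha\pi$, so with two equal communities it is wrong with probability $\alpha$. We set $f_i(*)=0$.

\begin{definition}
Let $G_u^r$ be the subgraph induced by the vertices within distance $r$ of $u$. An estimator of $\sigma_u$ is \emph{$r$-local} if it depends only on $(G_u^r,\tilde\sigma_{G_u^r})$. For $c\in(0,1)$ and $r=\lfloor c\log_d n\rfloor$, let
\[
I_n(c)=I(\sigma_u;G_u^r,\tilde\sigma_{G_u^r}).
\]
Let $p_n(c)$ be the largest success probability of an $r$-local estimator, and $p_n^*$ that of an estimator that sees all of $(G,\tilde\sigma)$.
\end{definition}

This is the notion of locality in~\cite{MX}, with a growing radius. Vertex names and random coins change none of these quantities. In a symmetric model, $I_n(c)\to0$ if and only if $p_n(c)\to1/q$.

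Unless stated otherwise we assume $d\theta^2>1$. Define
\[
s=\frac{\log(d\theta^2)}{\log d}\in(0,1),\qquad \kappa=\frac{1-s}{s},
\]
\[
c_-=(1+\kappa)\min\{\gamma,1/2\},\qquad c_+=\gamma+\kappa\min\{\gamma,1-\gamma\}.
\]
The conditions $d\theta^4>1$, $s>1/2$ and $\kappa<1$ are equivalent. When they hold, we put $h^*=(1-c)/(2s-1)$ and record that
\begin{equation}\label{eq:hstar}
c-h^*=\frac{2sc-1}{2s-1},\qquad
c-\gamma-(1-s)h^*=\frac{s}{2s-1}\big(c-\gamma-\kappa(1-\gamma)\big).
\end{equation}
Throughout, $C$ denotes a constant that does not depend on $n$.

\subsection{Local spectral algorithm}

Let $V_0=\{u\}$ and $V_{\le t}=V_0\cup\dots\cup V_t$. Let $V_{t+1}$ consist of the vertices outside $V_{\le t}$ that have exactly one neighbor in $V_{\le t}$, this neighbor lying in $V_t$. Up to depth $r$, these sets form a tree that can be computed from $G_u^r$. We call the vertices of $V_r$ \emph{leaves}.

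Algorithm~\ref{alg} uses the edges between leaves. Here $A$ is the adjacency matrix, $p=d/n$, and $\lambda=d\theta^2/(d\theta^2-1)$. The running time is polynomial in the size of the ball.

\begin{algorithm}[htb]
\caption{Local spectral algorithm with scarce side information}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $(G_u^r,\tilde\sigma_{G_u^r})$, the model parameters, a height $k<r$ and a depth $t$.
\STATE Let $m=|V_{r-k}|$. If $m=0$, return zeros. Color each leaf red or blue by a fair coin. For $z\in V_{r-k}$, let $\Lambda_z$ be the set of red leaves below $z$.
\STATE Form the $m\times m$ matrix $M_{zz'}=\sum_{x\in\Lambda_z,\,y\in\Lambda_{z'},\,x\ne y}(A_{xy}-p)$. Put $\mu=p\theta_1\lambda m(d\theta)^{2k}/4$. Let $\Pi$ project onto the eigenvectors of $M/\mu$ with eigenvalue above $1/2$.
\STATE Put $R_z=2\sum_{x\in\Lambda_z}f_1(\tilde\sigma_x)\big/\big(\epsilon(1-2\alpha)(d\theta_1)^k\big)$ and $\hat U=\Pi R$.
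\STATE For each $v\in V_t$, return
\[
\hat W_v=\frac{1}{\mu\,(d\theta_1)^{r-t-k}}\sum_{\text{blue leaves }x\text{ below }v}\ \sum_{z\in V_{r-k}}\ \sum_{y\in\Lambda_z}(A_{xy}-p)\,\hat U_z .
\]
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

\begin{theorem}\label{thm:sym}
Consider a symmetric model with any number of communities, and let $c\in(0,1)$.
\begin{itemize}
\item If $c<c_+$, then $I_n(c)\to0$.
\item If $c>c_+$, then $\liminf_n I_n(c)>0$. If in addition $q=2$, then $p_n^*-p_n(c)\to0$.
\end{itemize}
\end{theorem}

Our proofs also show that, in the range $c<1$, the same problem on the Galton--Watson tree has threshold $(1+\kappa)\gamma$. This exceeds $c_+$ when $\gamma>1/2$. If $d\theta^4>1$, then $c_+<1$ for every $\gamma<1$, so any polynomial number of labels can be used locally.

For example, take $q=2$, $a=384$, $b=128$ and about $n^{1/5}$ labels. Then $\kappa=1/3$. On the tree, no $c<1$ beats a random guess. On the graph, every $c>13/15$ matches the best global estimator.

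\begin{theorem}\label{thm:gen}
Consider any model as above, and let $c\in(0,1)$.
\begin{itemize}
\item If $c<c_-$, then $I_n(c)\to0$. If $c>c_+$, then $\liminf_n I_n(c)>0$.
\item If $q=2$, $\pi_1\ne\pi_2$ and $c>c_-$, then $\liminf_n I_n(c)>0$.
\item If instead $d\theta^2\le1$, then $I_n(c)\to0$ for every $c<1$.
\end{itemize}
\end{theorem}

When $\gamma\le1/2$ or $d\theta^4\le1$ we have $\min\{1,c_-\}=\min\{1,c_+\}$, so the first item settles every model. In the remaining range both bounds are attained: $c_+$ by symmetric models and $c_-$ by two unequal communities.

\subsection{Proof ideas}

\begin{itemize}
\item Contract each bottom subtree of height $k$ to a point. The edges between leaves then give a noisy low-rank matrix with signal-to-noise ratio $d^r(d\theta^4)^k/n$. Its leading eigenvectors are accurate once $k/\log_d n>h^*$.
\item The eigenvectors compare subtrees with each other, and the noisy labels are needed only to name the communities. A label now has to travel $k$ steps instead of $r$, so the condition becomes $\epsilon d^r\theta^{2k}\gg1$. By~\eqref{eq:hstar}, the two requirements meet at $c=\gamma+\kappa(1-\gamma)$.
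\item For the lower bound, we view the ball as a tree together with sparse observations of single vertices and of pairs. We move the observations toward the root, $L\asymp\log n$ generations at a time. Each move weakens them, and a weak observation can be traded for a strong one that is rarely present.
\item Observations that meet are merged. Merged pair observations still say nothing about any one input, so they keep decaying at the faster rate $\theta^{4L}$. The thinning keeps the system sparse enough for the next move.
\end{itemize}

\subsection{Conjectures and open problems}

Our results locate the transition to within $o(\log n)$ rounds. We expect it to be much sharper.

\begin{conjecture}
For two symmetric communities with $c_+<1$, both conclusions of Theorem~\ref{thm:sym} hold at the radii $c_+\log_d n\mp\omega_n$, respectively, for any $\omega_n\to\infty$.
\end{conjecture}

For asymmetric models with $q\ge3$, $\gamma>1/2$ and $d\theta^4>1$, we do not determine where the threshold lies in $[c_-,c_+]$. We also do not analyze BP run on the ball with its cycles, although we expect it to follow the tree threshold. It would be interesting to know whether $c_+$ can be reached with short messages.

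\subsection{Paper outline}

Section~\ref{sec:tree} relates the ball to a Galton--Watson tree. Section~\ref{sec:lower} proves all the lower bounds. Section~\ref{sec:upper} treats $c>c_+$, and Section~\ref{sec:unequal} treats two unequal communities.

\section{The Galton--Watson tree model}\label{sec:tree}

\begin{definition}
Let $T$ be a Galton--Watson tree with root $u$ and $\Pois(d)$ offspring. The root has label $\sigma_u\sim\pi$, and labels pass from parent to child through $K$. Let $N_v(h)$ be the number of descendants of $v$ at distance $h$, and let $S_v^i(h)$ be the sum of $f_i(\sigma_x)$ over these descendants.
\end{definition}

The following facts are standard; see~\cite{KS}.

\begin{lemma}\label{lem:gw}
Uniformly in $h$ and in $\sigma_v$,
\[
\|N_v(h)\|_2\le Cd^h,\qquad \|S^i_v(h)\|_4\le C(d\theta)^h,\qquad
\P\Big\{\sum_{g\le h}N_v(g)>xd^h\Big\}\le Ce^{-x/C}.
\]
The martingale $S_v^1(h)/(d\theta_1)^h$ converges in $L^2$ to a limit $W_v$ with $\E[W_v\mid\sigma_v]=f_1(\sigma_v)$. If $\sigma_v\sim\pi$, then
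\[
(d\theta)^{-2h}\,\E[S_v^i(h)S_v^1(h)]\to\lambda\mathbf 1_{\{i=1\}} .
\]
\end{lemma}

\begin{proof}
Given the first $g$ generations, $S^i(g+1)-d\theta_iS^i(g)$ is a centered compound Poisson variable with bounded jumps and rate $dN(g)$. The same holds for $N(g+1)-dN(g)$, and summing gives $\|N(h)\|_2\le Cd^h$. The first difference therefore has $L^4$ norm at most $Cd^{g/2}$. Summing again and using $\sqrt d<d\theta$ bounds $S^i(h)$ and gives the martingale convergence.

The numbers $a_h=\E[S^i(h)S^1(h)]$ satisfy $a_0=\mathbf 1_{\{i=1\}}$ and $a_{h+1}=d^2\theta_i\theta_1a_h+d^{h+1}a_0$. This gives the last claim.

Finally, for $0\le\beta\le1$,
\[
\E\big[e^{\beta N(g+1)/d^{g+1}}\mid N(g)\big]\le e^{\beta(1+d^{-g-1})N(g)/d^g}.
\]
Since $\prod_g(1+d^{-g})<\infty$, the variables $N(g)/d^g$ have a uniformly bounded exponential moment. The tail bound follows by convexity.
\end{proof}

\subsection{Connection between the graph and the tree}

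For $c>1/2$ the ball cannot be coupled with $T$, so we need more precise descriptions of it. In the \emph{Poisson model}, the number of vertices other than $u$ is $\Pois(n)$, and everything else is unchanged.

\begin{lemma}\label{lem:pois}
For $c<1$, the laws of the rooted graph $G_u^r$, with its true and noisy labels, in the two models are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
Work in the Poisson model, and let the ball have $Z+1$ vertices. Counting paths gives $\E Z\le\sum_{t\le r}d^t=o(n)$. Given the labeled ball, the number of vertices outside it is $\Pois(Z')$, where
\[
Z'=n\sum_j\pi_j\prod_{x\in G_u^{r-1}}(1-Q_{\sigma_xj}/n).
\]
The total number of vertices other than $u$ has mean and variance $n$. Hence $\E(Z+Z')=n$ and $\mathrm{Var}(Z+Z')=n-\E Z'=\E Z=o(n)$.

By Bayes' rule, the density of the original law with respect to the Poisson law is
\[
\frac{\P\{\Pois(Z')=n-1-Z\mid Z,Z'\}}{\P\{\Pois(n)=n-1\}} .
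\]
Since $Z=o_P(n)$ and $Z+Z'-n=o_P(\sqrt n)$, Stirling's formula shows that this tends to $1$ in probability. It has mean $1$, so it also tends to $1$ in $L^1$.
\end{proof}

Because $\sigma_u$ takes finitely many values, $I_n(c)$ and $p_n(c)$ change by $o(1)$. From now on we study the ball in the Poisson model. The next lemma is used for the lower bounds.

\begin{lemma}\label{lem:chords}
Let $T^r$ be $T$ cut at depth $r$, with noisy labels $\tilde\sigma$ as in the graph. For all pairs of distinct vertices of $T^r$, draw $A'_{xy}\sim\mathrm{Bernoulli}(Q_{\sigma_x\sigma_y}/n)$, independently given the labels. Then
\[
I_n(c)\le I(\sigma_u;A',\tilde\sigma\mid T^r)+o(1).
\]
\end{lemma}

\begin{proof}
Order $T^r$ breadth first, with siblings in random order. Keep the root. Keep $y$ if its parent is kept and $A'_{xy}=0$ for every kept $x$ that precedes this parent. Join each kept $y$ to its parent, and to each kept $x$ with $\mathrm{parent}(y)<x<y$ and $A'_{xy}=1$.

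Compare this with a breadth-first search of the graph. When $x$ is processed, its new neighbors with label $j$ have a Poisson count with mean
\[
dK_{\sigma_xj}\prod_{x'<x}(1-Q_{\sigma_{x'}j}/n),
\]
independently over $j$. This is also the law of the kept children of $x$. In both constructions, the pairs with $\mathrm{parent}(y)<x<y$ play no part in building the search tree, so they retain their independent Bernoulli laws.

Thus the ball is a function of $(T^r,A',\tilde\sigma)$. The shape $T^r$ is independent of $\sigma_u$, and data processing finishes the proof.
\end{proof}

For the upper bounds we use the tree $(V_t)$. Let $\mathcal F_t$ record its first $t$ generations and their labels. By Poisson thinning, given $\mathcal F_t$, the numbers of children of $x\in V_t$ with label $j$ are independent Poisson variables with means $dK_{\sigma_xj}z_t(x,j)$, where
\[
z_t(x,j)=\prod_{x'\in V_{\le t}\setminus\{x\}}(1-Q_{\sigma_{x'}j}/n).
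\]
So $(V_t)$ is obtained from $T$ by deleting each such child, with its descendants, with probability $1-z_t(x,j)$. Given $\mathcal F_r$, the edges inside $V_r$ and the noisy labels are independent and have their original laws. Write $\tilde N_v(h)$ and $\tilde S_v^i(h)$ for the counts and sums over retained vertices.

\begin{lemma}\label{lem:prune}
After changing the deletions on an event of probability $o(1)$, the following holds uniformly over $t+h\le r$ and $v\in V_t$:
\[
\E\big[(S^i_v(h)-\tilde S^i_v(h))^2\mid\mathcal F_t\big]=o((d\theta)^{2h}),\qquad
\E\big[N_v(h)-\tilde N_v(h)\mid\mathcal F_t\big]=o(d^h).
\]
\end{lemma}

\begin{proof}
Call generation $t$ good if $|V_{\le t}|\le d^t\log^2n$ and $|\sum_{x\in V_{\le t}}f_i(\sigma_x)|\le(d\theta)^t\log^2n$ for all $i$. Stop deleting at the first generation that is not good. Put $\zeta=d^r\log^2n/n\le n^{c-1+o(1)}$. By~\eqref{eq:Q}, the deletion probabilities for children of $V_t$ now always have the form
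\begin{equation}\label{eq:del}
\beta_t+O(\zeta\theta^t),\qquad \beta_t=O(\zeta),
\end{equation}
where $\beta_t$ is $\mathcal F_t$-measurable and does not depend on $x$ or $j$. Indeed, we can take $\beta_t=1-e^{-p|V_{\le t}|}$ before stopping and $\beta_t=0$ afterwards. The second claim follows because $r\zeta\to0$.

For the first claim, write $S_v^i(h)-\tilde S_v^i(h)=\sum_{g<h}\Delta_g$. Here $\Delta_g$ is the sum of $S^i_y(h-g-1)$ over the deleted children $y$ of retained vertices $g$ generations below $v$. Given $\mathcal F_{t+g}$, this is a compound Poisson variable. By~\eqref{eq:del} and Lemma~\ref{lem:gw}, its conditional mean is
\[
\beta_{t+g}(d\theta_i)^{h-g}\tilde S^i_v(g)+O\big(\zeta\theta^g(d\theta)^{h-g}\tilde N_v(g)\big),
\]
and its conditional variance is $O(\zeta(d\theta)^{2(h-g)}\tilde N_v(g))$.

Take norms conditionally on $\mathcal F_t$, and suppose inductively that $\|S_v^i(g)-\tilde S^i_v(g)\|_2\le(d\theta)^g$ for $g<h$. Then $\|\Delta_g\|_2\le C\sqrt\zeta\,(d\theta)^h$, and so
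\[
\|S_v^i(h)-\tilde S_v^i(h)\|_2\le Cr\sqrt\zeta\,(d\theta)^h=o((d\theta)^h).
\]
This closes the induction. Applying the bound at the root, Markov's inequality shows that some generation fails to be good with probability $O(r/\log^2n)=o(1)$.
\end{proof}

\section{Failure of local algorithms below the critical radius}\label{sec:lower}

We bound the right side of Lemma~\ref{lem:chords}. In this section the only facts used about $\theta$ are that $\max_i|\theta_i|\le\theta<1$ and $d\theta^2>1$.

\subsection{Trading strength for probability}

\begin{lemma}\label{lem:trade}
Let $\Phi_t(y\mid x)=\nu(y)(1+tg_y(x))$, $0<t\le1$, be channels on finite alphabets, where $\nu$ is a probability vector and $1/B\le1+g_y(x)\le B$. Let $(U,X,Z)$ be discrete random variables, and let $Y_t$ be the output of $\Phi_t$ on input $X$. Then
\[
B^{-2}t^2\,I(U;Y_1\mid Z)\le I(U;Y_t\mid Z)\le B^2t^2\,I(U;Y_1\mid Z).
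\]
\end{lemma}

\begin{proof}
The quantity $I(U;Y_t\mid Z)$ is the expected relative entropy between the laws with $\nu$-densities $1+t\E[g_y(X)\mid U,Z]$ and $1+t\E[g_y(X)\mid Z]$. Both densities lie in $[1/B,B]$. By Taylor's theorem for $x\log x$, the relative entropy lies between $1/(2B)$ and $B/2$ times their squared $L^2(\nu)$ distance. That squared distance is proportional to $t^2$.
\end{proof}

To use a channel \emph{with probability $\rho$} means to toss an independent, observed coin that decides whether its output is shown. This multiplies $I(U;Y\mid Z)$ by $\rho$. Hence neither of the following moves decreases $I(U;Y,Z)$, provided the new probability is at most one:
\begin{itemize}
\item[(a)] replace $\Phi_t$ by $\Phi_1$ used with probability $B^2t^2$;
\item[(b)] replace $\Phi_1$ used with probability $\rho$ by $\Phi_t$ used with probability $B^2\rho/t^2$.
\end{itemize}
We apply these moves to one channel at a time, with $U=\sigma_u$ and with $Z$ equal to all the other observations.

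\subsection{Moving the observations to a common level}

Fix a large integer $J$, to be chosen in Section~\ref{sec:finish}. Put
\[
\ell=c/J,\qquad L=\lfloor r/J\rfloor+1,\qquad D=\lceil d^L\log^2n\rceil .
\]
Then $D=n^{\ell+o(1)}$, $\theta^{2L}=n^{-(1-s)\ell+o(1)}$ and $D\ge\theta^{-2L}$. By Lemma~\ref{lem:gw}, with probability $1-o(1)$ every vertex of $T^r$ has at most $D$ descendants within $L$ generations, itself included. Fix such a tree.

\paragraph{Addresses.}
A vertex at depth $jL$, where $0\le j<J$, is a \emph{head} of \emph{level} $J-j$. Its \emph{block} consists of itself and its descendants at distance less than $L$. The root has the empty address.

A head with address $\mathbf a\in[D]^j$ distributes all the letters of $[D]$: one to each head $L$ generations below it, and at least one to each vertex of its block. A lower head that receives the letter $e$ gets the address $\mathbf ae$. A block vertex that receives $e$ \emph{owns} all words in $[D]^J$ that start with $\mathbf ae$.

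Since $JL>r$, each word has exactly one owner. If $m_x$ is the level of the head of the block of $x$, then $x$ owns $o_x\ge D^{m_x-1}$ words.

\paragraph{Terminals.}
To create a \emph{terminal} at a word $w$, attach a new path with $m_x$ edges to the owner $x$ of $w$. Along each new edge, the label is copied with probability $\theta^L$ and is otherwise resampled from $\pi$. The new vertices have levels $m_x-1,\dots,0$, and the last one is the terminal. The address of the new vertex of level $i$ is the prefix of $w$ of length $J-i$. Several vertices may share an address.

In the extended tree, no vertex is an ancestor of another of the same level. A vertex of level $i<J$ has a unique ancestor of level $i+1$. The address of this ancestor is found by dropping the last letter, and we call it the \emph{parent address}. The path between the two vertices contains either $L$ old edges or a new edge.

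\begin{lemma}\label{lem:mix}
Let $Z$ be a set of boundedly many vertices of level $i$ with a common ancestor $v$ of level $i+1$. Then, uniformly in $z$ and $j$,
\[
\P\{\sigma_Z=z\mid\sigma_v=j\}=\P\{\sigma_Z=z\}+O(\theta^L).
\]
\end{lemma}

\begin{proof}
The subtree spanned by $v$ and $Z$ consists of at most $2|Z|$ unbranched paths. Give new edges length $L$. The kernel of a path of length $g$ is $\mathbf 1\pi+E$, where $E\mathbf 1=0$ and the entries of $E$ are $O(\theta^g)$.

Expand the probability by choosing $\mathbf 1\pi$ or $E$ on each path, and consider the cluster of $E$-paths that contains $v$. If this cluster reaches $Z$, the term is $O(\theta^L)$. If it is $\{v\}$, the term does not depend on $j$. Otherwise, summing over the label of a lowest vertex of the cluster gives zero. So the probability is within $O(\theta^L)$ of a number that does not depend on $j$.
\end{proof}

Let $Q_{\max}$ be the largest entry of $Q$. The \emph{edge channel} sends $(j,l)$ to a Bernoulli variable with mean $Q_{jl}/(2Q_{\max})$. The \emph{label channel} sends $j$ to a sample from $(1-2\alpha)\delta_j+2\alpha\pi$.

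Take $\nu=\mathrm{Bernoulli}(d/(2Q_{\max}))$ for the first and $\nu=\pi$ for the second. Both channels then have the form $\Phi_1$ of Lemma~\ref{lem:trade}, for a constant $B\ge2$. Moreover, $g_y$ has $\pi$-mean zero in each input separately. So replacing an input $x$ by a new terminal at a word owned by $x$ multiplies $g_y$ by $\theta^{m_xL}$.

Let $\mathcal S_0$ consist of independent Poisson numbers of edge channels and label channels, with means
\begin{equation}\label{eq:init}
CD^{2J}\theta^{-4L}/n\qquad\text{and}\qquad CD^J\theta^{-2L}\epsilon .
\end{equation}
Every input of every channel is a new terminal at an independent uniform word. The observer sees the positions and the outputs of the channels.

\begin{lemma}\label{lem:init}
If $\ell<\gamma/2$ and $C$ and $n$ are large, then $\mathcal S_0$ carries at least as much information about $\sigma_u$ as $(A',\tilde\sigma)$.
\end{lemma}

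\begin{proof}
The variable $A'_{xy}$ can be generated by using the edge channel on $(\sigma_x,\sigma_y)$ with probability $\rho=2Q_{\max}/n$. Instead, make one independent attempt for each pair of words owned by $x$ and $y$, each with probability $2\rho/(o_xo_y)$. Some attempt succeeds with probability at least $1-e^{-2\rho}\ge\rho$, so no information is lost.

By move (b), each attempt can be transferred to new terminals at its two words. Its probability becomes
\[
\frac{2B^2\rho\,\theta^{-2(m_x+m_y)L}}{o_xo_y}\le2B^2\rho\,\theta^{-4L}=o(1).
\]
In the same way, the noisy labels are replaced by one attempt at each word, with probability at most $2B^2\epsilon\theta^{-2L}=o(1)$. A Bernoulli variable with mean at most $\rho'\le1/2$ is dominated by $\Pois(2\rho')$. Adding channels accordingly gives $\mathcal S_0$.
\end{proof}

\subsection{Moving up one level}

Fix $\eta>0$. We construct systems $\mathcal S_1,\mathcal S_2,\dots$ of channels whose positions and laws are observed and are independent of the labels. Each $\mathcal S_i$ has the following properties.
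\begin{itemize}
\item Each channel has at most $C_i$ inputs, all of level $i$, where $C_i$ is a constant. It has the form $\nu(y)H_y(z)$ with $1/B\le H_y\le B$. The outputs are independent given the labels.
\item The inputs of a channel are divided into \emph{groups}. For $i=0$ each input is its own group. For $i\ge1$ inputs are grouped by address, and different channels use different addresses.
\item Each channel is designated \emph{centered} or \emph{plain}. A centered channel satisfies:
\begin{quote}
$(\ast)$ If the groups receive independent random label vectors, and every label outside one group has marginal law $\pi$, then $\E H_y=1$ for all $y$.
\end{quote}
It is also unchanged when a permutation preserving $\pi$ and $Q$ is applied to all its input labels.
\end{itemize}
In $\mathcal S_0$, the edge channels are centered and the label channels are plain.

Form a bipartite multigraph between the channels of $\mathcal S_i$ and the addresses of length $J-i-1$. Each group contributes one edge, which joins its channel to its parent address. Say that step $i$ \emph{succeeds} if this multigraph is a forest and each component has at most $\lceil2/\eta\rceil$ channels. A double edge counts as a cycle. If a step fails, we stop and let all later systems be empty.

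\begin{lemma}\label{lem:step}
If step $i$ succeeds, there is a system $\mathcal S_{i+1}$ with the above properties that carries at least as much information about $\sigma_u$ as $\mathcal S_i$. It is obtained by treating the components independently.
\begin{itemize}
\item A component made of centered channels becomes one centered channel with probability $C\theta^{4L}$, and otherwise disappears.
\item A component with a plain channel becomes one plain channel with probability $C\theta^{2L}$, and otherwise disappears.
\end{itemize}
The constant $C$ depends only on $i$, $\eta$ and the model.
\end{lemma}

\begin{proof}
Fix a component. Let $P$ be the set of ancestors of level $i+1$ of its inputs, and let $Z_v$ be the set of its inputs below $v\in P$. Let $\nu$ and $H$ be the products of the corresponding functions over its channels. The joint output is that of a channel with input $\sigma_P$ and $\nu$-density
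\begin{equation}\label{eq:merge}
H'_y(\sigma_P)=\sum_zH_y(z)\prod_{v\in P}\P\{\sigma_{Z_v}=z_{Z_v}\mid\sigma_v\}.
\end{equation}
Different components have disjoint sets of parent addresses, and hence disjoint sets $P$. By the Markov property, given $\sigma_P$ the output is independent of $\sigma_u$ and of the outputs of the other components.

Use Lemma~\ref{lem:mix} to write each factor in~\eqref{eq:merge} as $\P\{\sigma_{Z_v}=z_{Z_v}\}+\delta_v$, where $\delta_v=O(\theta^L)$, and expand. The term with no $\delta_v$ is the $\nu$-density of a fixed probability law, and it is bounded below by a constant. So the merged channel has density $1+O(\theta^L)$ with respect to that law.

Now suppose that all channels in the component are centered. We first check $(\ast)$ for $H'$. Give its groups independent label vectors, with marginals $\pi$ except at one address $\mathbf a$. The resulting labels at level $i$, collected by parent address, are again independent, with marginals $\pi$ except below $\mathbf a$.

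Root the component at $\mathbf a$ and choose a channel farthest from the root. Its groups have distinct parent addresses. All of these addresses, except the one leading toward the root, differ from $\mathbf a$ and are used by no other channel. By $(\ast)$, averaging over the labels below them replaces the density of this channel by $1$. Removing the channels one at a time in this way gives $\E H'_y=1$.

In the expansion of~\eqref{eq:merge}, the term with no $\delta_v$ is the mean of $H'_y$ over independent labels with law $\pi$. By $(\ast)$ it equals $1$. The term with $\delta_v$ alone is the mean with $\sigma_v$ held fixed, minus the full mean. By $(\ast)$ it equals $0$. Hence
\[
H'_y=1+O(\theta^{2L}).
\]
The function $H'_y$ also inherits the invariance under permutations, because all the kernels on the tree have it.

In either case, the merged channel can be written as $\Phi_t$ with $|g_y|\le1/2$. Here $t=C\theta^{2L}$ for a centered component and $t=C\theta^L$ otherwise. Apply move (a). Passing from $\Phi_t$ to $\Phi_1$ preserves both $(\ast)$ and the invariance.
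\end{proof}

\begin{lemma}\label{lem:sparse}
Let $N=D^{J-i-1}$. The probability that $\mathcal S_i$ has at most $n^{-\eta}N$ channels and step $i$ fails is $o(1)$.
\end{lemma}

\begin{proof}
Condition on the number $F\le n^{-\eta}N$ of channels and on their numbers of groups, but not on their addresses. For $i=0$, the addresses are independent and uniform.

For $i\ge1$, the positions of the channels were determined by independent coins and by comparisons of prefixes of length at least $J-i$. The biases of the coins do not depend on addresses. So the law of the positions is invariant under all permutations of $[D]^{J-i}$, and the addresses of the groups are a uniform sample without replacement.

In both cases, given the addresses of any other groups, a group has a prescribed parent address with probability at most $2/N$. The expected number of cycles is therefore at most
\[
\sum_{j\ge1}(2C_i^2F/N)^j=o(1).
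\]
Let $j=\lceil2/\eta\rceil$. By summing over spanning trees, the expected number of connected sets of $j+1$ channels is $O(F^{j+1}N^{-j})$. Since $F\le N\le n$, this is $O(n^{1-\eta j})=o(1)$.
\end{proof}

\subsection{Proof of the lower bounds}\label{sec:finish}

Let $X_i$ and $Y_i$ count the centered and plain channels in $\mathcal S_i$. There are at most $X_i$ components of the first kind in Lemma~\ref{lem:step}, and at most $Y_i$ of the second. With $h=i\ell$, that lemma and~\eqref{eq:init} give
\begin{equation}\label{eq:counts}
\E X_i\le n^{2c-1-2(1-s)h+2\ell+o(1)},\qquad \E Y_i\le n^{c-\gamma-(1-s)h+\ell+o(1)} .
\end{equation}
Since $D^{J-i-1}=n^{c-h-\ell+o(1)}$,
\[
\frac{\E(X_i+Y_i)}{D^{J-i-1}}\le n^{\psi(h)+3\ell+o(1)},\qquad
\psi(h):=\max\{c-1+(2s-1)h,\ sh-\gamma\}.
\]
The function $\psi$ is convex, and $\psi(0)<0$.

Suppose that $\psi(h_0)<0$ for some $h_0\in(0,c]$. Choose $\eta$ so that $\psi\le-3\eta$ on $[0,h_0]$, and then choose $J$ so that $3\ell<\eta$. In particular, Lemma~\ref{lem:init} applies. By Markov's inequality and Lemma~\ref{lem:sparse}, with probability $1-o(1)$,
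\begin{equation}\label{eq:good}
X_i+Y_i\le n^{-\eta}D^{J-i-1}\ \text{ and step $i$ succeeds, for all $i<J$ with $i\ell\le h_0$.}
\end{equation}
The exceptional events are independent of the labels, and the information is always at most $\log q$. So they contribute $o(1)$.

\paragraph{The case $c<c_-$.}
Here $2sc<1$ and $sc<\gamma$, so we may take $h_0=c$. At $i=J-1$, \eqref{eq:good} says that no channel remains. Hence $I_n(c)\to0$. The same argument without edge channels shows that the tree alone is uninformative when $c<\gamma/s=(1+\kappa)\gamma$.

\paragraph{The case $d\theta^2\le1$.}
Replace $\theta$ by a number slightly larger than $d^{-1/2}$. Then $c_-\ge1$, and the previous case applies to every $c<1$.

\paragraph{Symmetric models with $c_-\le c<c_+$.}
Since $c<1$, we must have $\gamma>1/2$, $s>1/2$ and $c\ge1/(2s)$. By~\eqref{eq:hstar}, $0<h^*\le c$ and $c-\gamma-(1-s)h^*<0$. Choose $h_0<h^*$ so close to $h^*$ that
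\[
c-\gamma-(1-s)h_0<0 .
\]
Then $c-1+(2s-1)h_0<0$ and $sh_0-\gamma\le c-\gamma-(1-s)h_0<0$, so $\psi(h_0)<0$. When choosing $\eta$, also require $c-\gamma-(1-s)h_0\le-3\eta$.

At $i=\lfloor h_0/\ell\rfloor$, \eqref{eq:counts} gives $\E Y_i\to0$. So with high probability only centered channels remain. These channels and the law of the labels are invariant under a transitive group of permutations. Their joint output is therefore independent of $\sigma_u$, and $I_n(c)\to0$. \qed

\section{Optimality of local algorithms above the critical radius}\label{sec:upper}

We use the coupling of $(V_t)$ with $T$ from Lemma~\ref{lem:prune}. For fixed $t$, the two trees agree up to depth $t$ with high probability.

\begin{proposition}\label{prop:W}
In any model, let $c_+<c<1$ and fix $t\ge0$. There are statistics $(\hat W_v)_{v\in V_t}$, computed from $(G_u^r,\tilde\sigma_{G_u^r})$ and independent coins, such that $\max_{v\in V_t}|\hat W_v-W_v|\to0$ in probability.
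\end{proposition}

Take $t=0$. Since $\E[W_u\mid\sigma_u]=f_1(\sigma_u)$ is not constant, $I(\sigma_u;W_u)>0$. Mutual information is lower semicontinuous under weak convergence. So the proposition gives $\liminf_nI_n(c)>0$ for $c>c_+$, as both theorems claim.

\subsection{Counting labels when $c>\gamma/s$}

Let
\[
\hat W_v=\frac{1}{\epsilon(1-2\alpha)(d\theta_1)^{r-t}}\sum_{\text{leaves $x$ below $v$}}f_1(\tilde\sigma_x).
\]
Given $\mathcal F_r$, its mean is $\tilde S_v^1(r-t)/(d\theta_1)^{r-t}$. This is $W_v+o_P(1)$ by Lemmas~\ref{lem:gw} and~\ref{lem:prune}. Its conditional variance is
\[
O_P\big(\epsilon^{-1}(d\theta^2)^{-r}\big)=O_P(n^{\gamma-sc})=o_P(1).
\]
This proves the proposition when $c>\gamma/s$. The same statistic works on $T$ itself.

\subsection{Using cycles when $c_+<c\le\gamma/s$}

In this range $\gamma>1/2$, $s>1/2$ and $c>1/(2s)$. By~\eqref{eq:hstar}, there is an $h\in(h^*,c)$ with $c-\gamma-(1-s)h>0$. Run Algorithm~\ref{alg} with $k=\lfloor h\log_dn\rfloor$. For some $\eta>0$ and all large $n$,
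\begin{equation}\label{eq:snr}
d^{r+k}\theta^{4k}/n\ge n^\eta,\qquad \epsilon d^r\theta^{2k}\ge n^\eta .
\end{equation}

If $T$ is finite, then every $W_v$ is zero, and for large $n$ the algorithm returns zeros. We therefore work on the event that $T$ is infinite. There $N_u(g)/d^g$ has a positive limit almost surely~\cite{AN}. By Lemma~\ref{lem:prune}, both $m/d^{r-k}$ and its reciprocal are $O_P(1)$. By Lemma~\ref{lem:gw}, with high probability
\begin{equation}\label{eq:sizes}
\max_z|\Lambda_z|\le d^k\log^2n,\qquad |V_r|\le d^r\log^2n .
\end{equation}
Define vectors $U^i\in\mathbb R^m$ by $U^i_z=2(d\theta_1)^{-k}\sum_{x\in\Lambda_z}f_i(\sigma_x)$.

\begin{lemma}\label{lem:lln}
$\|U^i\|^2=O_P(m)$ and $\langle U^i,U^1\rangle=m\big(\lambda\mathbf 1_{\{i=1\}}+o_P(1)\big)$.
\end{lemma}

\begin{proof}
Condition on $\mathcal F_{r-k}$. The coloring contributes mean square error $O((d\theta^2)^{-k})=o(1)$ to $U_z^i$. With Lemma~\ref{lem:prune}, this shows that $U^i_z$ is within $o(1)$ of $S_z^i(k)/(d\theta_1)^k$ in $L^2$, uniformly in $z$.

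The latter variables are independent over $z$ and bounded in $L^4$. The empirical law of the labels in $V_{r-k}$ tends to $\pi$, because $\tilde S_u^i(r-k)=O_P((d\theta)^{r-k})=o_P(m)$ for all $i$. The claims follow from Chebyshev's inequality and the last part of Lemma~\ref{lem:gw}.
\end{proof}

\begin{lemma}\label{lem:denoise}
$\|\hat U-U^1\|^2=o_P(m)$.
\end{lemma}

\begin{proof}
Condition on $\mathcal F_r$ and the colors. By~\eqref{eq:Q},
\[
\E M=\frac{\mu}{\lambda m}\sum_i\frac{\theta_i}{\theta_1}U^i(U^i)^\top+M',
\]
where $M'$ is diagonal with entries $O(p|\Lambda_z|)=o(1)$.

The matrix $M-\E M$ is a sum, over pairs of red leaves, of independent centered symmetric matrices of norm at most $2$. By~\eqref{eq:sizes}, the sum of their expected squares has norm $\tau\le n^{o(1)}d^{r+k}/n$. In dimension at most $n$, the matrix Bernstein inequality~\cite{Tropp} bounds the norm of such a sum by $C(\sqrt{\tau\log n}+\log n)$ with high probability.

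The number $|\mu|$ has order $d^{r+k}\theta^{2k}/n$. So the first condition in~\eqref{eq:snr} gives
\[
\Big\|\frac M\mu-\frac1{\lambda m}\sum_i\frac{\theta_i}{\theta_1}U^i(U^i)^\top\Big\|_{\rm op}=o_P(1).
\]
By Weyl's inequality, $\Pi$ has rank at most $q-1$ with high probability. By Lemma~\ref{lem:lln},
\[
\|U^1-\Pi U^1\|\le2\|(M/\mu)U^1-U^1\|=o_P(\sqrt m).
\]

Now condition on $M$ as well. The coordinates of $R-U^1$ are independent and centered, with variances at most $n^{o(1)}/(\epsilon(d\theta^2)^k)$. Therefore
\[
\E\|\Pi(R-U^1)\|^2\le\frac{q\,n^{o(1)}}{\epsilon(d\theta^2)^k}
=d^{r-k}\,\frac{q\,n^{o(1)}}{\epsilon d^r\theta^{2k}} .
\]
This is $o_P(m)$ by the second condition in~\eqref{eq:snr}.
\end{proof}

We now finish the proof of Proposition~\ref{prop:W}. Condition on $\mathcal F_r$, the colors and $\hat U$. The edges between blue and red leaves have not been used, so they are still independent. Let
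\[
b_v^i=2(d\theta_1)^{-(r-t)}\sum_{\text{blue leaves $x$ below $v$}}f_i(\sigma_x).
\]
As in Lemma~\ref{lem:lln}, $b_v^i=O_P(1)$ and $b_v^1=W_v+o_P(1)$. By~\eqref{eq:Q} and Lemmas~\ref{lem:lln} and~\ref{lem:denoise}, the conditional mean of $\hat W_v$ is
\[
\sum_i\frac{\theta_i}{\theta_1}\,b_v^i\,\frac{\langle U^i,\hat U\rangle}{\lambda m}=W_v+o_P(1).
\]
Its conditional variance is at most
\[
\frac{Cp\,|V_r|\,\max_z|\Lambda_z|\,\|\hat U\|^2}{\mu^2(d\theta)^{2(r-t-k)}}
=O_P\Big(\frac{n\log^4n}{d^{r-k}(d\theta^2)^{r+k}}\Big).
\]
The last denominator is at least $d^{r-k}(d\theta^2)^{2k}=d^{r+k}\theta^{4k}$, so the variance is $o_P(1)$ by~\eqref{eq:snr}. Since $|V_t|=O_P(1)$, the proposition follows. \qed

\subsection{Optimal accuracy for two symmetric communities}

Write the labels as $\pm1$, with $f_1(\sigma)=\sigma$. Let $P_t(\delta)$ be the best probability of guessing $\sigma_u$ from $T^t$ and the labels at depth $t$, each flipped independently with probability $\delta$. It is attained by BP. We use the following result of Yu and Polyanskiy~\cite[Theorem~1 and Section~IV-A]{YP}:
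\begin{quote}
The limit $P_\infty=\lim_{t\to\infty}P_t(\delta)$ exists and is the same for all $\delta\in[0,1/2)$.
\end{quote}

We first show that $\liminf_np_n(c)\ge P_\infty$ when $c>c_+$. Since $\E[W_v\mid\sigma_v=1]=1$, dominated convergence gives a $\beta>0$ with $\E[\tanh(\beta W_v)\mid\sigma_v=1]>0$. For each $v$ at depth $t$, draw an independent sign with mean $\tanh(\beta W_v)$.

Given $T^t$ and its labels, these signs are independent. By symmetry, each is $\sigma_v$ flipped with a probability $\delta<1/2$ that does not depend on $t$. By Proposition~\ref{prop:W}, signs drawn with means $\tanh(\beta\hat W_v)$ can be coupled to equal them with high probability. Running BP from these signs gives $\liminf_np_n(c)\ge P_t(\delta)$. Now let $t\to\infty$.

The matching upper bound is the usual one~\cite{MNS15,MX}. In the original model, reveal the labels of all vertices outside $G_u^{t-1}$. With high probability, $G_u^t$ is a tree and contains no noisy label. The posterior of the hidden labels is then proportional to the tree posterior times
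\[
\prod(1-Q_{\sigma_x\sigma_y}/n),
\]
where the product runs over non-edges with an endpoint in $G_u^{t-1}$.

The empirical law of all the labels tends to $\pi$. So this product is $\exp(-d|G_u^{t-1}|+o_P(1))$, uniformly in the hidden labels. For fixed $t$, the labeled ball converges in law to the labeled tree $T^t$. Hence $\limsup_np_n^*\le P_t(0)$, and letting $t\to\infty$ gives $\limsup_np_n^*\le P_\infty$. Since $p_n(c)\le p_n^*$, this completes the proof of Theorem~\ref{thm:sym}. \qed

\section{Two communities of different sizes}\label{sec:unequal}

It remains to prove the second item of Theorem~\ref{thm:gen}. The case $c>\gamma/s$ is covered by Proposition~\ref{prop:W}, so assume that $c>1/(2s)$. No side information is needed here. Let
\[
\hat Z=\frac{2}{p\theta_1(d\theta)^{2r}}\sum_{\{x,y\}\subset V_r}(A_{xy}-p).
\]
By~\eqref{eq:Q} and Lemma~\ref{lem:prune}, its mean given $\mathcal F_r$ is
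\[
(d\theta)^{-2r}\Big(\tilde S_u^1(r)^2-\sum_{x\in V_r}f_1(\sigma_x)^2\Big)=W_u^2+o_P(1).
\]
Its conditional variance is $O_P(n(d\theta^2)^{-2r})=O_P(n^{1-2sc})=o_P(1)$. Hence $\liminf_nI_n(c)\ge I(\sigma_u;W_u^2)$.

Let $\phi(j)=\E[W_u^2\mid\sigma_u=j]$. We have $W_u=\sum_vW_v/(d\theta_1)$, where the sum is over the children of $u$. The variance formula for a compound Poisson sum gives
\[
\phi=f_1^2+\frac{K\phi}{d\theta^2}.
\]
If $\phi$ were constant, then $f_1^2$ would be constant. Since $f_1$ has mean zero, this would force $\pi_1=\pi_2$. So $W_u^2$ is not independent of $\sigma_u$, and $I(\sigma_u;W_u^2)>0$. This completes the proof of Theorem~\ref{thm:gen}. \qed

\end{document}
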